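\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}

\title{Test-Time Compute Games Beyond Logit Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Providers of large language models (LLMs) compete by choosing how much test-time compute to spend on a query.
Recent work shows that, if users either pick the best offer or follow a logit rule, every sequence of profitable adjustments by the providers ends in a pure Nash equilibrium.
In this work, we show that this guarantee extends to no other market share function that arises from exchangeable additive errors in the users' perception of their options, abstention included.
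For every other such function, with no regularity assumption, we construct a game in which two providers with three compute levels can keep improving forever.
We then turn to the existence of pure equilibria.
For independent errors that are arbitrary rescalings of one nondegenerate distribution $F$, existence is guaranteed exactly when $F$ and $1-F$ are log-concave.
Finally, for every population of users who disagree, however slightly, on the value of quality, we construct a game with two compute levels and no pure equilibrium.
All our games have a uniform $25\%$ profit margin; their qualities and prices are tailored to the population and may be large.
\end{abstract}

\section{Introduction}

In the market of LLM-as-a-service, the provider decides how long a model reasons and the user pays for the resulting tokens.
\citet{velasco} model this market as a \emph{test-time compute game}.
They prove that the game has a potential, so that providers who keep making profitable adjustments must reach a pure Nash equilibrium.
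Their analysis of welfare, both theoretical and empirical, takes place at this equilibrium.

Their result covers two kinds of users: those who always select the best offer, and those who select by a logit rule, which amounts to perceiving each offer with an independent Gumbel error.
They propose richer choice behavior and heterogeneous users as directions for future work.
One might expect the precise shape of the errors to be a matter of convenience.
However, consider two identical providers, each with three modes of test-time compute (TTC):
\begin{center}
\begin{tabular}{lccc}
\toprule
 & Avg.\ accuracy & Avg.\ gen.\ cost & Price ($25\%$ margin)\\
\midrule
Low TTC    & $70\%$   & \$0.40 & \$0.50\\
Medium TTC & $72.5\%$ & \$0.48 & \$0.60\\
High TTC   & $97.5\%$ & \$0.92 & \$1.15\\
\bottomrule
\end{tabular}
\end{center}
Suppose that users value a percentage point of accuracy at \$0.02, and that they perceive the difference between the two offers with a Gaussian error of standard deviation \$0.10.
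Then a provider prefers High to Low against Medium, Medium to High against Low, and Low to Medium against High.
Hence the two providers can chase each other forever.\footnote{The calculation is in Appendix~\ref{app:example}.}

In this work, we show that this example is the rule.
Among all choice models with exchangeable additive errors, the two considered by \citet{velasco} are the only ones for which their convergence theorem is true.

\xhdr{Our contributions}
We keep the providers of a test-time compute game as they are and let the users follow a general random utility model.
Our results are the following:
\begin{enumerate}
\item For users who agree on the value of quality and have exchangeable errors, we show that better responses converge in every game if and only if market shares are perfectly rational or logit. This holds for every number $N\ge2$ of providers, and the errors may be correlated, discrete or heavy-tailed.
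\item For i.i.d.\ Gaussian errors, we show that three providers with two compute levels can cycle even if they take turns playing best responses.
\item For independent errors that are arbitrary rescalings of one nondegenerate distribution, we show that a known sufficient condition for pure equilibria, bi-log-concavity, is also necessary.
\item We show that any disagreement on the value of quality, whatever the errors, admits a game with no pure equilibrium. So does any variation in the rationality of logit users, if there are enough providers.
\end{enumerate}

\xhdr{Further related work}
The closest work is by \citet{nocke}.
They show that multiproduct pricing games have an ordinal potential when demand satisfies independence of irrelevant alternatives (IIA).
They also characterize the demand systems for which a transformation of profits admits a potential, and obtain a class that goes beyond IIA.
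We prescribe no form for the potential and assume only that short improvement cycles are absent.
The main work is to show that, for exchangeable errors, nothing beyond logit and perfect rationality survives.
The idea of characterizing the primitives that guarantee equilibrium in every game follows \citet{harks}, who do so for weighted congestion games.

Our work also adds to the characterizations of logit by \citet{luce}, \citet{mcfadden} and \citet{yellott}.
These start from IIA, under which the odds between two options do not depend on the remaining ones.
Our condition is a version of Luce's product rule that allows such dependence.

Lastly, the sufficiency of bi-log-concavity rests on a result of \citet{quint}, and we contribute the converse.
The derivative test behind our Gaussian example is related to the necessary conditions for ordinal potentials of \citet{ewerhart}.
It has been known since \citet{varian} that particular mixtures of informed and uninformed buyers destroy pure equilibria.
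In markets for generative models, \citet{wei} give particular populations with no pure equilibrium, and \citet{dekel} give nonconvergent dynamics among publishers.
In contrast, our constructions apply to every population in the stated classes.

\section{A Model of Test-Time Compute Games with General Users}

Following \citet{velasco}, each of $N\ge2$ providers selects a compute level $\theta_i$ from a finite ordered set $\Theta$.
At level $\theta$, provider $i$ has a quality $q_i(\theta)$, a price $p_i(\theta)$ and a generation cost $c_i(\theta)$, all nonnegative.
The quality is nondecreasing in $\theta$, while the price and the profit $m_i=p_i-c_i>0$ are strictly increasing.
The value offered by provider $i$ is $V_i=q_i-p_i$.
Users may also abstain, which is option $0$ and has value $V_0$.

A \emph{population} is the law of a random vector $(\alpha,\xi_0,\dots,\xi_N)$, where $\alpha>0$ is a user's weight on quality and the $\xi_i$ are her errors.
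She assigns the score $\alpha q_i(\theta_i)-p_i(\theta_i)+\xi_i$ to provider $i$ and the score $V_0+\xi_0$ to abstention, and selects the highest.
The market share $s_i$ is the probability that she selects option $i$, and the utility of provider $i$ is $U_i=s_i\,m_i(\theta_i)$.
As in the original model, we only consider games without ties: at every profile, the options have distinct values and almost surely distinct scores.

If $\alpha$ is constant, we normalize it to $1$.
Market shares then depend only on the vector $v=(v_0,\dots,v_N)$ of offered values:
\[
s_i(v)=\Pr\big(v_i+\xi_i>v_j+\xi_j\text{ for all }j\ne i\big).
\]
Zero errors and i.i.d.\ Gumbel errors give, respectively, the \emph{perfectly rational} and the \emph{logit} market share functions of \citet{velasco}:
\begin{equation}\label{eq:two}
s_i(v)=\mathbf 1\Big\{v_i>\max_{j\ne i}v_j\Big\}
\qquad\text{and}\qquad
s_i(v)=\frac{e^{\beta v_i}}{\sum_{j=0}^Ne^{\beta v_j}},\quad \beta>0.
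\end{equation}
The errors are \emph{exchangeable} if the law of $(\xi_0,\dots,\xi_N)$ is invariant under permutations.
This includes all i.i.d.\ errors and all their mixtures, such as populations in which some users are better informed than others.

A \emph{better response} is a unilateral change of level that strictly increases the mover's utility.
A game \emph{converges} if it has no infinite sequence of better responses.
This is equivalent to having a generalized ordinal potential \citep{monderer}, and it implies that a pure Nash equilibrium exists.
Finally, we call a game \emph{standard} if $V_0=0$, qualities are strictly increasing, and $p_i=1.25\,c_i$ for all $i$, which is the margin in the main experiments of \citet{velasco}.

\section{Convergence of Test-Time Compute Games}

In this section, we determine which exchangeable errors guarantee convergence.
All proofs are in Appendix~\ref{app:proofs}.
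Our main result is the following:

\begin{theorem}\label{thm:main}
Let $N\ge2$, let $\alpha=1$, and let the errors be exchangeable.
Every game converges if and only if the market share function is one of those in Eq.~\ref{eq:two}.
Otherwise, there is a standard game with three compute levels in which providers $1$ and $2$ alternate better responses around a cycle of length six, while all other providers stay at a best response.
\end{theorem}

I.i.d.\ errors give logit shares among three options only if they are Gumbel \citep{yellott}.
Thus, i.i.d.\ errors guarantee convergence only if they are deterministic or Gumbel, however close to one of these they may be.

The proof has two parts.
To state them, let $\Acal$ be the countable set that consists of $0$ and the atoms of the differences $\xi_i-\xi_j$.
We call a list of numbers \emph{generic} if no two of its entries differ by an element of $\Acal$.
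Further, let $\sigma_r(x,y)$ be the share of an option of value $x$ when a second option has value $y$ and the remaining options have the list of values $r$.
The first part generalizes the introductory example:

\begin{lemma}\label{lem:product}
Under the assumptions of Theorem~\ref{thm:main}, if no game with the cycle described there exists, then every generic list $(a,b,c,r)$ satisfies
\begin{equation}\label{eq:product}
\sigma_r(a,b)\,\sigma_r(b,c)\,\sigma_r(c,a)=\sigma_r(b,a)\,\sigma_r(c,b)\,\sigma_r(a,c).
\end{equation}
\end{lemma}

The second part is a characterization of logit that does not mention games:

\begin{proposition}\label{prop:rigid}
If exchangeable errors satisfy Eq.~\ref{eq:product} for all generic lists, then the market share function is one of those in Eq.~\ref{eq:two}.
\end{proposition}

Intuitively, Eq.~\ref{eq:product} says that the odds between two options have the form $g_r(x)/g_r(y)$, and the difficulty is to remove the dependence on $r$.
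Symmetry alone does not do so.
For example, among three options, the shares $s_i\propto e^{v_i}\sum_{j\ne i}e^{v_j}$ satisfy Eq.~\ref{eq:product}, are invariant under translations, and form a gradient, as random utility shares do.
Our proof excludes them because an excellent option fails to capture the whole market.
For three options, we derive a differential equation and use this behavior at infinity.
We then add one option at a time.

One may hope that cycles disappear if providers play best responses in a fixed order.
For Gaussian errors, they do not:

\begin{theorem}\label{thm:gauss}
Let $N\ge3$, let $\alpha=1$, and let the errors be i.i.d.\ Gaussian with positive variance.
There is a standard game with two compute levels and an initial profile from which three providers, taking turns in a fixed order and playing best responses, cycle forever.
\end{theorem}

\section{Equilibria of Test-Time Compute Games}

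A game that does not converge may still have a pure equilibrium.
In this section, we ask how far this weaker guarantee extends.

We start with users who may know some options better than others.
A distribution function $F$ is \emph{bi-log-concave} if $\log F$ and $\log(1-F)$ are concave, with the value $-\infty$ allowed \citep{dumbgen}.
The Gumbel, Gaussian and uniform distributions are bi-log-concave, whereas the Student and log-normal distributions are not.

\begin{theorem}\label{thm:blc}
Let $N\ge2$, let $\alpha=1$, and let $\xi_i=\tau_i\zeta_i$, where the $\zeta_i$ are i.i.d.\ with a nondegenerate distribution function $F$.
Every game has a pure Nash equilibrium for all scales $\tau_0,\dots,\tau_N>0$ if and only if $F$ is bi-log-concave.
Otherwise, for some scales, a standard game with two compute levels has none.
\end{theorem}

Thus, existence tolerates many error distributions that convergence does not.
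However, neither guarantee tolerates disagreement about what quality is worth:

\begin{theorem}\label{thm:alpha}
Let $N\ge2$ and take any population in which $\alpha$ is not almost surely constant.
There is a standard game with two compute levels and no pure Nash equilibrium.
Moreover, suppose $\alpha$ has an atom at its essential supremum, as it does if there are finitely many types of users.
Then, for every $\rho>1$, the game can be chosen so that, at every profile, some provider can obtain more than $\rho$ times its utility by deviating.
\end{theorem}

Together, Theorems~\ref{thm:main} and~\ref{thm:alpha} settle convergence for all populations with exchangeable errors: it is guaranteed exactly when $\alpha$ is constant and the shares are those of Eq.~\ref{eq:two}.

Lastly, users may agree on the value of quality and all follow a logit rule, but differ in how rational they are.
Each type of user would then induce a potential game on its own, yet their mixture need not have a pure equilibrium:

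\begin{theorem}\label{thm:beta}
Let $\alpha=1$, and let each user follow the logit rule with her own $\beta\in(0,\infty)$, drawn from any nondegenerate distribution.
For all sufficiently large $N$, there is a standard game with two compute levels and no pure Nash equilibrium.
\end{theorem}

\section{Discussion and Limitations}

Here, we discuss the scope of our results and the questions they leave open.

\xhdr{Model}
Theorem~\ref{thm:main} also covers a fixed popularity bonus for each provider, since the bonus can be absorbed into its value.
However, exchangeability cannot simply be dropped.
If logit users differ only in their abstention values, then $s_i=e^{\beta v_i}G(\sum_{j\ge1}e^{\beta v_j})$ for some function $G$, and $G(\sum_{j\ge1}e^{\beta v_j})\prod_{j\ge1}m_je^{\beta v_j}$ is an ordinal potential.
We do not classify asymmetric errors.
Similarly, the necessity part of Theorem~\ref{thm:blc} uses unequal scales, and we leave the exact condition for equal scales open.

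\xhdr{Worst-case instances}
Our games are tailored to the population, and their qualities and prices may be large compared with the errors.
In Theorem~\ref{thm:main}, quality increases with compute but need not have diminishing returns.
Our results therefore limit what can be proved in this model; they do not show that cycles are frequent on measured quality curves.

\xhdr{Dynamics}
A cycle shows that some sequence of better responses never ends, and other sequences in the same game may still reach an equilibrium.
It would be interesting to know whether Theorem~\ref{thm:gauss} extends to all i.i.d.\ errors that are neither deterministic nor Gumbel.

\section{Conclusions}

We have shown that perfectly rational and logit users are the only ones, among those with exchangeable additive errors, for whom test-time compute games always converge.
Pure equilibria survive under independent bi-log-concave errors, but they can be lost under any disagreement on the value of quality.
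A general welfare analysis of LLM-as-a-service with heterogeneous users will therefore need either further restrictions on the providers' offers or a solution concept other than pure equilibrium.

\appendix

\section{Additional Details for the Introductory Example}\label{app:example}

The modes $L$, $M$ and $H$ offer the values $0.90$, $0.85$ and $0.80$, and earn the profits $0.10$, $0.12$ and $0.23$.
If nobody abstains, a provider that offers $x$ against $y$ has share $\Phi(10(x-y))$, where $\Phi$ is the standard normal distribution function.
Hence:
\begin{center}
\begin{tabular}{cccc}
\toprule
Rival & Move & Utility before & Utility after\\
\midrule
$M$ & $L\to H$ & $0.10\,\Phi(0.5)\approx0.0691$ & $0.23\,\Phi(-0.5)\approx0.0710$\\
$L$ & $H\to M$ & $0.23\,\Phi(-1)\approx0.0365$ & $0.12\,\Phi(-0.5)\approx0.0370$\\
$H$ & $M\to L$ & $0.12\,\Phi(0.5)\approx0.0830$ & $0.10\,\Phi(1)\approx0.0841$\\
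\bottomrule
\end{tabular}
\end{center}
This gives the cycle $LM\to HM\to HL\to ML\to MH\to LH\to LM$.
The inequalities are strict, so they survive a sufficiently unattractive abstention option and a small perturbation that removes ties between the providers.

\section{Deferred Proofs}\label{app:proofs}

\subsection{Auxiliary Results}

In this subsection, $\alpha=1$.
Generic lists are dense, shares are continuous at generic vectors, and a game has no ties if all its value vectors are generic.
We specify games by their values alone and let the next lemma supply the rest.
We call a provider \emph{passive} if it offers the same value at every level.

\begin{lemma}\label{lem:cycle}
Fix an abstention value and $K$ values for each provider, without ties.
Consider a closed sequence of unilateral moves in which each provider either goes once around its $K$ levels, or is passive and does not move.
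Suppose that, for each provider that moves, the product of its shares just after its moves exceeds the product of its shares just before them.
Then there is a standard game with the same shares in which every move is a better response and the other providers stay at a best response.
\end{lemma}

\begin{proof}
Number the levels of a moving provider by $k\in\mathbb Z_K$ in the order visited.
Let $b_k$ and $a_k$ be its shares before and after the move from $k$ to $k+1$.
Since $\prod_k a_k>\prod_k b_k\ge0$, there are numbers $b_k'>b_k$ with $\prod_k b_k'=\prod_k a_k$.
The recursion $m_{k+1}=m_kb_k'/a_k$ then closes up, and defines positive profits with $m_{k+1}a_k>m_kb_k$.
Perturb these profits so that they are distinct.
Give every other provider distinct positive profits and place it at the largest one, which is always a best response.

Next, translate all values so that $V_0=0$, and order each provider's levels by profit.
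Realize a level of value $x$ and profit $m$ by $c=4Tm$, $p=5Tm$ and $q=x+5Tm$.
For large $T$, the qualities are positive and strictly increasing.
The shares are unchanged and all utilities are multiplied by $T$.
\end{proof}

\begin{lemma}\label{lem:pennies}
Let provider $1$ have the values $x,x'$, let provider $2$ have the values $y,y'$, and let all other providers be passive, without ties. Let
\[
\Delta_i=s_i(x,y)\,s_i(x',y')-s_i(x',y)\,s_i(x,y').
\]
If $\Delta_1\Delta_2<0$, then some standard game with two levels has no pure Nash equilibrium.
\end{lemma}

\begin{proof}
If $\Delta_1<0<\Delta_2$, apply Lemma~\ref{lem:cycle} to $(x,y)\to(x',y)\to(x',y')\to(x,y')\to(x,y)$.
Otherwise, apply it to the reverse sequence.
The cycle visits all four profiles of providers $1$ and $2$, and the levels of the passive providers affect no share.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:product}}

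Suppose Eq.~\ref{eq:product} fails at a generic list $(a,b,c,r)$.
Give providers $1$ and $2$ the values $a,b,c$.
Give the values $r$ to abstention and to the other providers, who are passive. Consider
\[
(a,b)\to(c,b)\to(c,a)\to(b,a)\to(b,c)\to(a,c)\to(a,b).
\]
Each of the two providers moves from $a$ to $c$ against $b$, from $c$ to $b$ against $a$, and from $b$ to $a$ against $c$.
By exchangeability, for both of them, the product of the shares before the moves is the left side of Eq.~\ref{eq:product}, and the product after the moves is the right side.
Reversing the cycle if necessary, we may assume that the product after the moves is larger.
The six value vectors are generic, so this remains true if we shift the values of provider $2$ slightly to remove all ties.
Lemma~\ref{lem:cycle} now gives the cycle of Theorem~\ref{thm:main}. \qed

\subsection{Proof of Proposition~\ref{prop:rigid}}

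If $\xi_1=\xi_2$ almost surely, then all errors coincide and the shares are perfectly rational.
We assume otherwise and prove that the shares are logit.

For $2\le k\le N+1$, consider the market in which only $k$ of the options are available.
By exchangeability, it does not matter which ones.
At generic vectors, its shares are limits of the original shares as the other values tend to $-\infty$ along generic lists.
Hence every such market satisfies Eq.~\ref{eq:product} at generic lists.
We proceed by induction on the number of options.

\xhdr{Two options}
Let $D(d)=\Pr(\xi_2-\xi_1<d)$.
For $x,y,x+y\notin\Acal$, Eq.~\ref{eq:product} at $(0,x,x+y)$ reads
\begin{equation}\label{eq:binary}
D(-x)\,D(-y)\,D(x+y)=D(x)\,D(y)\,D(-x-y).
\end{equation}
Let $d^*>0$ be the essential supremum of the symmetric variable $\xi_2-\xi_1$.
If $d^*$ were finite, an admissible choice of $x=y\in(d^*/2,d^*)$ would make the left side positive and the right side zero.
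Thus $D>0$ everywhere, and $L(d)=\log(D(d)/D(-d))$ is finite and nondecreasing.

By Eq.~\ref{eq:binary}, $L(x+y)=L(x)+L(y)$ whenever $x,y,x+y\notin\Acal$.
Since $\Acal$ is countable, the right limit of $L$ is additive everywhere.
Being monotone, it is linear, and hence so is $L$.
Write $L(d)=\beta d$, where $\beta>0$ because $L$ is unbounded.
Since $D(d)+D(-d)=1$ off $\Acal$ and $D$ is monotone, we obtain $D(d)=1/(1+e^{-\beta d})$ for all $d$.
From now on, we rescale so that $\beta=1$.

The differences $\xi_i-\xi_j$ are therefore integrable and have bounded densities.
Consequently, in each of the markets, the shares are Lipschitz, sum to one, and satisfy Eq.~\ref{eq:product} for all lists.
Moreover, by dominated convergence, they are the gradient of the surplus
\[
\Psi(v)=\E\big[\max_i\,(v_i+\xi_i)-\xi_1\big],
\]
where the maximum is over the available options; this is the Williams--Daly--Zachary identity.
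In particular, $\partial_js_i=\partial_is_j$ almost everywhere.

\xhdr{The odds are separable}
Consider a market with at least three options, and suppose that all smaller markets are logit.
Fix $r$ and write $\sigma=\sigma_r$.
We claim that $\sigma>0$.

The quantity $2\sigma(x,x)$ is at least the probability that one option of value $x$ beats all the options in $r$, which is a logit share and hence positive.
By monotonicity, $\sigma(x,y)>0$ whenever $x\ge y$.
Therefore, for $a<b<c$, Eq.~\ref{eq:product} shows that $\sigma(a,b)>0$ and $\sigma(b,c)>0$ imply $\sigma(a,c)>0$.
By continuity and compactness, any $x<y$ are joined by a chain $x=z_0<\dots<z_n=y$ with $\sigma(z_\ell,z_{\ell+1})>0$ for all $\ell$.
This proves the claim.

Let $g_r(x)=\sigma_r(x,0)/\sigma_r(0,x)$, which is positive and locally Lipschitz.
Setting $c=0$ in Eq.~\ref{eq:product} gives
\begin{equation}\label{eq:odds}
\frac{s_i(v)}{s_j(v)}=\frac{g_r(v_i)}{g_r(v_j)},\qquad\text{where } r=(v_\ell)_{\ell\ne i,j}.
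\end{equation}

\xhdr{Three options}
Label the options $1,2,3$, and let $g$ be the function $g_r$ for $r=(0)$.
Since $g(x)=2s_1(x,0,0)/(1-s_1(x,0,0))$, we have
\begin{equation}\label{eq:limits}
g(0)=1,\qquad \lim_{x\to-\infty}g(x)=0,\qquad\lim_{x\to\infty}g(x)=\infty.
\end{equation}
Shares are invariant under translations, so $s_i/s_j=g(v_i-v_\ell)/g(v_j-v_\ell)$ for $\{i,j,\ell\}=\{1,2,3\}$.
The identity $(s_1/s_2)(s_2/s_3)(s_3/s_1)=1$ then says that $\log g(x)-\log g(-x)$ is additive.
As it is continuous, it equals $2\kappa x$ for some $\kappa$.
Hence $h(x)=e^{\kappa x}/g(x)$ is even, and
\[
(s_1,s_2,s_3)\ \propto\ \big(e^{\kappa v_1}h(v_2-v_3),\ e^{\kappa v_2}h(v_1-v_3),\ e^{\kappa v_3}h(v_1-v_2)\big).
\]
Let $\eta=h'/h=\kappa-g'/g$, which is defined almost everywhere, odd and locally bounded.
We will show that $\eta=0$.

At $v=(x+t,t,0)$, for almost all $(x,t)$, differentiation gives
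\begin{align*}
\partial_2s_1&=s_1\big[(1-s_1)\,\eta(t)-\kappa s_2+s_3\,\eta(x)\big],\\
\partial_1s_2&=s_2\big[(1-s_2)\,\eta(x+t)-\kappa s_1-s_3\,\eta(x)\big].
\end{align*}
Equating the two expressions and dividing by $s_1s_3$, we obtain
\begin{equation}\label{eq:functional}
(P+Q)\,\eta(x+t)=(1+Q)\,\eta(t)+(1+P)\,\eta(x),
\end{equation}
where $P=s_2/s_1=g(t)/g(x+t)$ and $Q=s_2/s_3=g(-x)/g(-x-t)$.

We first deduce that $\eta$ is smooth, using the classical device of integrating a functional equation \citep{aczel}.
Write Eq.~\ref{eq:functional} as $\eta(x+t)=A(x,t)\eta(t)+B(x,t)\eta(x)$, where $A$ and $B$ are as smooth as $g$.
By Fubini's theorem, for almost all $y$,
\[
\eta(y)=\int_0^1A(y-t,t)\,\eta(t)\,dt+\int_{y-1}^yB(x,y-x)\,\eta(x)\,dx.
\]
The right side is continuous, so $g\in C^1$.
If $g\in C^n$, then $\eta\in C^{n-1}$ and the right side is in $C^n$, so $g\in C^{n+1}$.
Thus $g$ and $\eta$ are smooth, $\eta(0)=0$, and Eq.~\ref{eq:functional} holds everywhere.

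Now differentiate Eq.~\ref{eq:functional} in $t$ at $t=0$, where $P=1/g(x)$, $Q=1$ and $\partial_tQ=\kappa+\eta(x)$.
The terms with $\partial_tP$ cancel, which leaves
\[
(1+1/g)\,\eta'+\eta^2+\kappa\eta=2\eta'(0).
\]
Differentiating once more and using $(1/g)'=(\eta-\kappa)/g$, we get
\[
\eta''+R\,\eta'=0,\qquad\text{where}\quad R=\eta-\kappa+(\eta+2\kappa)\,b\quad\text{and}\quad b=\frac{g}{1+g}.
\]
Hence $\eta'$ vanishes either everywhere or nowhere.
Suppose that it vanishes nowhere.
Then $R=-\eta''/\eta'$ is odd, and the identity $R(x)+R(-x)=0$ reads
\[
\eta(x)\,\big[b(x)-b(-x)\big]=2\kappa\,\big[1-b(x)-b(-x)\big].
\]
By Eq.~\ref{eq:limits}, $b(x)\to1$ and $b(-x)\to0$ as $x\to\infty$, and so $\eta(x)\to0$.
This is impossible, because $\eta$ is strictly monotone and $\eta(0)=0$.
Therefore $\eta=0$ and $s_i\propto e^{\kappa v_i}$.
Eq.~\ref{eq:limits} gives $\kappa>0$, and letting $v_3\to-\infty$ gives $\kappa=1$.

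\xhdr{More options}
Let $k\ge3$, suppose that all markets with at most $k$ options are logit, and consider the options $0,\dots,k$.
We use the coordinates $t=e^{v_0}$ and $w_i=e^{v_i}$ for $1\le i\le k$, and we put $S=w_1+\dots+w_k$.
From here on, $\partial_i$ denotes the derivative in $w_i$.
The function $Z(t,w)=e^{\Psi(v)}$ is homogeneous of degree one, with derivatives
\[
Z_0:=\partial_tZ=Zs_0/t\qquad\text{and}\qquad Z_i:=\partial_iZ=Zs_i/w_i.
\]
With $\chi_r(x)=g_r(\log x)/x$, Eq.~\ref{eq:odds} becomes
\begin{equation}\label{eq:chi}
Z_0/Z_j=\chi_r(t)/\chi_r(w_j)\qquad\text{and}\qquad Z_i/Z_j=\chi_r(w_i)/\chi_r(w_j),
\end{equation}
where, in each case, $r$ lists the values of the remaining options.
We study these identities as option $0$ enters the market, that is, for small $t$.

Without option $0$, the surplus has the same gradient as $\log S$.
Letting $w_2,\dots,w_k\to0$ shows that the two are equal, so $Z\to S$ as $t\to0$.
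Moreover, $s_0\le t/w_1$ and $0\le w_i/S-s_i\le s_0$.
Consequently, locally uniformly in $w$,
\begin{equation}\label{eq:firstorder}
Z=S+O(t)\qquad\text{and}\qquad Z_i=1+O(t)\quad\text{for }1\le i\le k.
\end{equation}

\emph{Step 1: a bound near the boundary.}
Relabel the options so that $w_1$ is the smallest and $w_k$ the largest coordinate of $w$.
Let $E$ be the event that option $0$ beats options $3,\dots,k$, and let $E_1$ and $E_2$ be the events that it beats options $1$ and $2$, respectively.
By the induction hypothesis,
\[
0\le\Pr(E\cap E_2)-s_0\le\Pr(E)-\Pr(E\cap E_1)=\frac{t}{t+S-w_1-w_2}-\frac{t}{t+S-w_2}\le\frac{tw_1}{w_k^2}.
\]
Since $\Pr(E\cap E_2)=t/(t+S-w_1)$, we also have $0\le\Pr(E\cap E_2)-t/(t+S)\le tw_1/w_k^2$.
Hence $|s_0-t/(t+S)|\le tw_1/w_k^2$.
As $w_k\ge S/k$, it follows that
\begin{equation}\label{eq:boundary}
\limsup_{t\to0}|Z_0(t,w)-1|\le\delta(w):=k^2\min_iw_i/S.
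\end{equation}

\emph{Step 2: the limit of $Z_0$ exists.}
If $w$ and $w'$ differ only in coordinate $j$, then Eqs.~\ref{eq:chi} and~\ref{eq:firstorder} give
\begin{equation}\label{eq:ratio}
\lim_{t\to0}\frac{Z_0(t,w)}{Z_0(t,w')}=\frac{\chi_r(w_j')}{\chi_r(w_j)}.
\end{equation}
Changing one coordinate at a time, we see that this ratio has a finite positive limit for all $w$ and $w'$.
Hence, if $\delta(w')<1$, the upper and lower limits of $Z_0(t,w)$ are finite and positive, and their quotient is at most $(1+\delta(w'))/(1-\delta(w'))$.
Since $\delta(w')$ can be arbitrarily small, $u(w)=\lim_{t\to0}Z_0(t,w)$ exists.
The function $u$ is homogeneous of degree zero, and $|u-1|\le\delta$ by Eq.~\ref{eq:boundary}.

\emph{Step 3: a differential equation for $u$.}
Let $u_t=(Z-S)/t$, which is the average of $Z_0$ over $(0,t)$.
Then $u_t\to u$ pointwise.
By Eq.~\ref{eq:firstorder}, $u_t$ and its gradient are locally bounded, uniformly in small $t$.
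So $u$ is continuous and the convergence is locally uniform.
Therefore, in the sense of distributions on $(0,\infty)^k$,
\[
t^{-1}\log Z_i=\partial_iu_t+O(t)\ \longrightarrow\ \partial_iu.
\]
By Eq.~\ref{eq:chi}, $\partial_i\partial_j(\log Z_i-\log Z_j)=0$ for $i\ne j$ and every $t$.
Passing to the limit gives $\partial_i\partial_j(\partial_i-\partial_j)u=0$.
Thus the distribution $T=\partial_1\cdots\partial_ku$ satisfies $\partial_iT=\partial_jT$ for all $i,j$.
It is homogeneous of degree $-k$, so Euler's identity gives $S\,\partial_iT=-kT$, that is, $\partial_i(S^kT)=0$ for all $i$.
Hence $T=\gamma S^{-k}$ for a constant $\gamma$.

\emph{Step 4: $u=1$.}
By mollification, the alternating sum of $u$ over the corners of any box in $(0,\infty)^k$ equals the integral of $\gamma S^{-k}$ over the box.
Fix $w$, take the box $\prod_{i=1}^k[\varepsilon^i,w_i]$, and let $\varepsilon\to0$.
At every corner other than $w$, we have $\delta\to0$ and hence $u\to1$.
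So the alternating sum tends to $u(w)-1$.
On the other hand, the integral of $S^{-k}$ diverges, because $S^{-k}$ is not integrable at the origin in dimension $k$.
This forces $\gamma=0$, and then $u(w)=1$.

Finally, since $u=1$, Eq.~\ref{eq:ratio} shows that each $\chi_r$ is constant.
By Eq.~\ref{eq:chi}, $s_0/s_j=t/w_j$ for all $j$.
Hence the market with $k+1$ options is logit, which completes the induction. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

If the market share function is not one of those in Eq.~\ref{eq:two}, then Proposition~\ref{prop:rigid} and Lemma~\ref{lem:product} give the stated cycle.

The converse is Theorem~1 of \citet{velasco}, whose argument we recall.
With logit shares, a unilateral move multiplies $\prod_{i\ge1}m_ie^{\beta v_i}\big/\sum_{j\ge0}e^{\beta v_j}$ by the same factor as the mover's utility.
With perfectly rational shares, the provider that made the last better response serves all users.
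Hence each subsequent better response either raises the second-highest value, or preserves it and raises the winner's profit.
In both cases, there is no cycle. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

Rescale so that the errors are standard normal, with density $\varphi$ and distribution function $\Phi$.
We first consider providers $1,2,3$ alone, and write $a_{ij}=\partial_i\partial_j\log s_i$, with derivatives in the values.

\xhdr{A sufficient condition}
Suppose that $a_{12}a_{23}a_{31}\ne a_{21}a_{32}a_{13}$ at some $v$.
Give provider $i$ a level $0$ of value $v_i$ and a level $1$ of value $v_i+\varepsilon\delta_i$, and consider
\[
001\to101\to100\to110\to010\to011\to001.
\]
Let $z_{ij}=\delta_i\delta_j$.
Summed over its two moves, the change in the log-share of provider $i$ is $\varepsilon^2G_i+o(\varepsilon^2)$, where
\[
G_1=a_{13}z_{13}-a_{12}z_{12},\qquad
G_2=a_{21}z_{12}-a_{23}z_{23},\qquad
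G_3=a_{32}z_{23}-a_{31}z_{13}.
\]
The linear map $z\mapsto G$ has determinant $a_{12}a_{23}a_{31}-a_{21}a_{32}a_{13}\ne0$.
So there is a vector $z$ with nonzero entries for which all the $G_i$ are positive.
Replacing $z$ by $-z$ if necessary, we have $z_{12}z_{13}z_{23}>0$, so that $z_{ij}=\delta_i\delta_j$ has a real solution, and the $G_i$ have a common sign.
If this sign is negative, reverse the cycle.

For small $\varepsilon$, the inequalities required by Lemma~\ref{lem:cycle} now hold.
They persist if we add abstention and passive providers with very low values, and perturb the values to remove ties.
The three providers move in a fixed order and, with two levels, a better response is the unique best response.

\xhdr{The condition holds for Gaussian errors}
Let $x=v_1-v_3$, $y=v_2-v_3$ and $Q(x,y)=(x^2-xy+y^2)/3$.
The vector $(\xi_3-\xi_1,\xi_3-\xi_2)$ has a density proportional to $e^{-Q}$, so
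\[
s_3\propto e^{-Q(x,y)}J(\lambda_1,\lambda_2),\qquad
J(\lambda_1,\lambda_2)=\int_0^\infty\!\!\int_0^\infty e^{-\lambda_1a-\lambda_2b-Q(a,b)}\,da\,db,
\]
where $\lambda_1=(2x-y)/3$ and $\lambda_2=(2y-x)/3$.
Take $v=(\sqrt2,0,-L)$ and let $L\to\infty$, so that $\lambda_i=L/3+O(1)$.
Up to sign, the first and second derivatives of $\log J$ are the means and covariances of $(a,b)$ under the normalized integrand.
They tend to zero, as one sees by rescaling $(a,b)$ by $L$ and using dominated convergence.
Hence, for $i=1,2$,
\[
a_{3i}\to\tfrac13,\qquad
\partial_is_3=-s_3\,\big(L/3+O(1)\big),\qquad
\partial_i^2s_3=s_3\,\big(L^2/9+O(L)\big).
\]
Further, $s_1=\int\varphi(z-v_1)\Phi(z-v_2)\Phi(z-v_3)\,dz$ tends to $\Phi((v_1-v_2)/\sqrt2)$, together with its derivatives in $v_1$ and $v_2$, and similarly for $s_2$.
Using $\partial_3s_i=\partial_is_3$, we get
\[
a_{i3}=\partial_i\Big(\frac{\partial_is_3}{s_i}\Big)=\frac{s_3}{s_i}\,\big(L^2/9+O(L)\big).
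\]
Since $-\Phi(z)(\log\Phi)''(z)=\varphi(z)\,(z+\varphi(z)/\Phi(z))$, we conclude that
\[
\frac{a_{12}a_{23}a_{31}}{a_{21}a_{32}a_{13}}\ \longrightarrow\
\frac{\Phi(1)\,(\log\Phi)''(1)}{\Phi(-1)\,(\log\Phi)''(-1)}
=\frac{1+\varphi(1)/\Phi(1)}{-1+\varphi(1)/\Phi(-1)}\approx\frac{1.288}{0.525}\ne1.
\]
Thus the condition holds for large $L$. \qed

\subsection{Proof of Theorem~\ref{thm:blc}}

\xhdr{Necessity}
Suppose $F$ is not bi-log-concave, and let $\bar F=1-F$.
Then there are continuity points $z-d<z<z+d$ of $F$ at which one of
\[
\Delta_1=F(z)^2-F(z-d)F(z+d)\qquad\text{and}\qquad
\Delta_2=\bar F(z)^2-\bar F(z-d)\bar F(z+d)
\]
is negative.
Indeed, otherwise right-continuity would make $\log F$ and $\log\bar F$ midpoint concave, and then concave.
The other quantity is positive: for $a,b,c\in[0,1]$, the inequality $b^2<ac$ implies $b<(a+c)/2$, and hence $(1-b)^2>(1-\frac{a+c}2)^2\ge(1-a)(1-c)$.

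Let $\tau_1=\varepsilon$, and let all other scales be $1$.
Give provider $1$ the values $z,z+d$ and provider $2$ the values $0,d$.
Give the value $-1/\varepsilon$ to abstention and to the other providers, who are passive.
Shift each option's values by at most $\varepsilon$ to remove ties.
As $\varepsilon\to0$, the shares of providers $1$ and $2$ at the values $(x,y)$ tend to $F(x-y)$ and $\bar F(x-y)$.
Hence the determinants in Lemma~\ref{lem:pennies} tend to $\Delta_1$ and $\Delta_2$, and the lemma applies for small $\varepsilon$.

\xhdr{Sufficiency}
The key inequality, Eq.~\ref{eq:tp2} below, is in essence due to \citet{quint}.
We include a proof that allows shares to vanish.
Since $F$ is nondegenerate, every point is interior to the set where one of the concave functions $\log F$ and $\log\bar F$ is finite.
So $F$ is continuous, and the distribution function $F_j$ of each $\xi_j$ is continuous and bi-log-concave.

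Fix a provider $i$, and let $s(x,y)$ be its share when it offers $x$ and the other options have the vector of values $y$.
We claim that, for $x<x'$ and $y\le y'$,
\begin{equation}\label{eq:tp2}
s(x,y')\,s(x',y)\le s(x',y')\,s(x,y).
\end{equation}
We may assume $s(x',y)>0$.
Let $X$ and $X'$ be the highest scores among the other options under $y$ and $y'$.
The quotient of their distribution functions is $\prod_{j\ne i}F_j(z-y_j')/F_j(z-y_j)$, where we set $0/0=0$.
By log-concavity, it is nondecreasing in $z$, and it tends to $1$.
Hence $X'$ has the law of $\max\{X,Y\}$ for some independent $Y$ with values in $[-\infty,\infty)$.

Let $\psi(z)=1-F_i(z-x')$.
Since $1-F_i$ is log-concave, we can write $1-F_i(z-x)=\ell(z)\psi(z)$ with $\ell$ nonincreasing.
Put $\bar\ell=s(x,y)/s(x',y)$ and $f=(\ell-\bar\ell)\psi$.
Then $\E f(X)=0$, and Eq.~\ref{eq:tp2} says that $\E f(X')\le0$.
It suffices to show that $\E f(\max\{X,z\})\le0$ for every $z\in\R$.
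If $\ell(z)<\bar\ell$, then $f\le0$ on $[z,\infty)$.
If $\ell(z)\ge\bar\ell$, then $f$ is nonincreasing on $(-\infty,z]$, so $f(\max\{X,z\})\le f(X)$.
This proves the claim.

Next, we show that the highest value among the best responses of provider $i$ is nondecreasing in $y$.
Otherwise, there are $y\le y'$ and levels with values $x<x'$ and profits $m,m'$ such that
\[
m\,s(x,y')>m'\,s(x',y')\qquad\text{and}\qquad m'\,s(x',y)\ge m\,s(x,y).
\]
The first inequality gives $s(x,y)\ge s(x,y')>0$, so multiplying the two contradicts Eq.~\ref{eq:tp2}.
These highest values therefore define a monotone map on the finite lattice of value profiles.
Iterating the map from the top gives a fixed point, and the corresponding best responses form a pure Nash equilibrium. \qed

\subsection{Proof of Theorem~\ref{thm:alpha}}

We first construct a duopoly without errors or abstention, in which utility is price times share.

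\xhdr{Case 1: $\alpha$ has no atom at its essential supremum}
This includes unbounded $\alpha$.
There is a threshold $\tau>0$ with $\Pr(\alpha=\tau)=0$ and $\pi=\Pr(\alpha>\tau)\in(0,1/2)$.
Choose $\lambda>1$ with $\pi\lambda^2<1-\pi$.
Give provider $1$ the prices $1,\lambda^2$ and provider $2$ the prices $\lambda,\lambda^3$, and attach the quality $p/\tau$ to the price $p$.
A user assigns the score $p(\alpha/\tau-1)$ to this offer, so the more expensive offer has share $\pi$ and the cheaper one has share $1-\pi$.
Consider
\[
(1,\lambda)\to(1,\lambda^3)\to(\lambda^2,\lambda^3)\to(\lambda^2,\lambda)\to(1,\lambda).
\]
The first two moves multiply the mover's utility by $\lambda^2>1$, and the last two by $(1-\pi)/(\pi\lambda^2)>1$.

\xhdr{Case 2: $\alpha$ has an atom at its essential supremum}
After rescaling the qualities, we may assume that $\alpha\le1$ and $\pi=\Pr(\alpha=1)\in(0,1)$.
For a large $M$, define the offers $(q,p)$
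\[
A=(1,1),\qquad B=(M,M-3),\qquad C=(M^2,M^2-2),\qquad D=(M^3,M^3-1).
\]
Their scores are $\alpha-1$, $(\alpha-1)M+3$, $(\alpha-1)M^2+2$ and $(\alpha-1)M^3+1$.
Every user prefers $B$ to $C$ and $C$ to $D$.
A user with $\alpha=1$ ranks $A$ last, and any other user ranks it first once $M$ is large enough.
For all but countably many $M$, ties have probability zero.
Give provider $1$ the offers $B,D$ and provider $2$ the offers $A,C$, and consider
\[
(B,A)\to(D,A)\to(D,C)\to(B,C)\to(B,A).
\]
At $(B,A)$ and $(D,A)$, the share of provider $1$ tends to $\pi$ as $M\to\infty$.
So the first two moves multiply the mover's utility by factors of order $M^2$, and the last two raise it from zero to a positive number.
For large $M$, every move therefore yields more than $\rho$ times the previous utility.

\xhdr{Restoring the errors}
We make the errors negligible by scaling, in the way \citet{wei} pass from exact to softmax choice.
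Replace each offer $(q,p)$ by $(T^2+Tq,\,Tp)$, set $V_0=0$, and give all other providers the offers $(1,1)$ and $(2,2)$.
Perturb the prices by at most $1/4$ to remove ties; this is possible because only countably many price differences cause ties.
Finally, set $c=p/1.25$.
Since $\alpha>0$ and the errors are finite, almost every user makes the same choice as in the duopoly once $T$ is large enough.
Hence, at every profile, the utilities of providers $1$ and $2$, divided by $T/5$, converge to those of the duopoly.
For large $T$, the four strict inequalities thus hold whatever the other providers do, and they cover all four profiles of providers $1$ and $2$. \qed

\subsection{Proof of Theorem~\ref{thm:beta}}

Give the value $0$ to abstention and to providers $3,\dots,N$, who are passive, and let $M=N-1$.
For $x\le0$, let $\mu(x)=\E e^{\beta x}$.
This function is strictly log-convex because $\beta$ is not constant, and it tends to $0$ as $x\to-\infty$.
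If providers $1$ and $2$ offer fixed values $x,y\le0$, then, as $M\to\infty$,
\[
\log s_1(x,y)=\log\E\frac{e^{\beta x}}{M+e^{\beta x}+e^{\beta y}}
=\log\frac{\mu(x)}M-\frac{\mu(2x)+\mu(x+y)}{M\mu(x)}+O(M^{-2}),
\]
and symmetrically for provider $2$.
Take $(x,x')=(0,-1)$ and $(y,y')=(-1,-L)$ with $L>1$.
The determinant $\Delta_i$ of Lemma~\ref{lem:pennies} has the sign of
\[
C_i=M\big[\log s_i(x,y)+\log s_i(x',y')-\log s_i(x',y)-\log s_i(x,y')\big].
\]
Terms that depend on only one of the two values cancel, so, as $M\to\infty$,
\[
C_1\to\frac{\mu(-2)}{\mu(-1)}-\mu(-1)+\mu(-L)-\frac{\mu(-L-1)}{\mu(-1)},
\qquad
C_2\to\frac{\mu(-2)}{\mu(-1)}-\frac{\mu(-L-1)}{\mu(-L)}.
\]
By strict log-convexity, $\mu(z-1)/\mu(z)$ is strictly decreasing in $z$.
So the second limit is negative, and $\mu(-2)/\mu(-1)>\mu(-1)$, which makes the first limit positive for large $L$.
Fix such an $L$.
Then $\Delta_1>0>\Delta_2$ for all large $N$.
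These inequalities survive a small shift of each option's values that removes ties, and Lemma~\ref{lem:pennies} concludes the proof. \qed

\end{document}
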